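\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eopt}{\eta^{\mathrm{opt}}}

\begin{document}

\title{Mosaics versus Mirrors: Stability of Large RIS-assisted Cell-Free MIMO with Maximum-Ratio Combining under Isotropic Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
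\maketitle

\begin{abstract}
A reconfigurable intelligent surface (RIS) that knows only channel statistics is often configured to maximize the average channel gain. In cell-free MIMO with dynamic user arrivals, and under a Gaussian approximation of the cascaded channel, retaining a fraction $\gamma$ of the maximum gain is known to stabilize a fraction $\gamma$ of the stability region. We ask which configuration is best without this approximation. We consider a square RIS of $M\to\infty$ elements with a fixed spacing of $d\le1/2$ wavelengths, isotropic scattering, no direct links, and use-and-then-forget rates for maximum-ratio combining with perfect channel estimates. The numbers of access points and user locations grow in proportion to $M$, with comparable path losses. We prove that the largest stable total traffic has order $M/\log M$. For $d<d_\star\approx0.386$, it is asymptotic to $4\pi\beta^2d^2M/\log M$ for an explicit $\beta\approx1.307$. In this range, a random mosaic of tiles that deflect by about $36^\circ$ approaches the whole stability region, and independent random phases stabilize $\beta^{-2}\approx58.5\%$ of it. In contrast, for all $d\le1/2$, the best configuration that retains a fixed fraction $\gamma\in(0,1)$ of the maximum gain stabilizes a fraction of order $M^{-\gamma/2}\log^2M$. For the gain maximizer, the order is $M^{-1/2}\log^3M$.
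\end{abstract}

\section{INTRODUCTION}

A reconfigurable intelligent surface (RIS) can connect users to the access points (APs) of a cell-free multiple-input multiple-output (MIMO) network when the direct links are blocked. Tracking the channel of every element is costly, so the phase shifts are often chosen from channel statistics. The baseline model for these statistics is isotropic scattering \cite{BS}. In this model, the number of significant spatial modes is proportional to the area of the surface \cite{Pizzo,BS}; see \cite{Sun} for the eigenvalues at finite size.

Several designs of this kind reduce to maximizing the average gain of the cascaded channel. For instance, \cite{VC} showed that, under isotropic scattering and without direct links, equal phase shifts minimize the channel estimation error. The same work computed the fourth moments of the channel and the rates of maximum-ratio (MR) combining, and left their maximization over the phases to future work \cite[Remark 1]{VC}. Equal phases were also obtained in \cite{Abdullah} for a network with two surfaces, and \cite{Sadeghian} studied how the gain grows with the number of elements. In another direction, \cite{Wang} justified a Gaussian approximation of the cascaded channels for a fixed number of users, under uniform spectral assumptions on the correlation matrices. It is also known that a shared scatterer can act as a keyhole \cite{Chizhik}, and that a surface can be tuned to raise the rank of a given channel or to decorrelate users \cite{Hougne,Buzzi,Khaleel}.

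Our starting point is the work of Bou Chaaya, Assaad and Chahed \cite{Source}, which brought the dynamic user model of \cite{Assaad} to this setting. With the Gaussian approximation, their rates depend on the phases only through the gain. They showed that a fraction $\gamma$ of the maximum gain stabilizes a fraction $\gamma$ of the stability region, and used semidefinite relaxation \cite{So} to obtain $\gamma\ge\pi/4$. The approximation omits the interference that arises because all signals cross the same surface. We ask what the stability region is, and which phases achieve it, when this term is kept.

We answer the question for a square surface of $M\to\infty$ elements under isotropic scattering, with spacing at most half a wavelength. We use the receiver and the rate bound of \cite{Source}, and let the numbers of APs and locations grow with $M$. The gain maximizer is a flat mirror, and the traffic it supports has order $\sqrt M\log^2M$. The optimum has order $M/\log M$. Up to logarithms, the mirror is thus limited by the perimeter of the surface, and the best configuration by its area. We find the exact order of the tradeoff between the two. In particular, every configuration that meets the $\pi/4$ gain guarantee stabilizes a fraction $O(M^{-\pi/8}\log^2M)$ of the region. For spacings below about $0.386$ wavelengths, we also find the sharp constant and a design that approaches it. The main step is a converse that holds for all phase configurations. We are not aware of an earlier determination of even the order of this optimum.

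\section{SYSTEM MODEL}

\subsection{CHANNEL MODEL}

As in \cite{Source}, $N$ single-antenna APs serve single-antenna users at $K$ locations, through the RIS only. The elements are indexed by $\Omega=\{1,\dots,L\}^2$, with $M=L^2$. Their spacing is $d$ wavelengths, where $0<d\le1/2$ is fixed, and we put $\omega=2\pi d$. A configuration is a vector $\bphi\in\mathbb C^\Omega$ with $|\phi_x|=1$, and $\bTh=\diag(\bphi)$. The channel from location $k$ to AP $n$ is $u_{n,k}=\bm h_n^H\bTh\bm g_k$. The vectors $\bm h_n\sim\mathcal{CN}(\bm0,\widetilde\alpha_n\bm R_{\rm t})$ and $\bm g_k\sim\mathcal{CN}(\bm0,\overline\alpha_k\bm R_{\rm r})$ are independent.

Unless stated otherwise, scattering is isotropic. By \cite[Proposition 1]{BS}, this means $\bm R_{\rm t}=\bm R_{\rm r}=\bS$, where $S_{xx}=1$ and
\[
S_{xy}=\frac{\sin(\omega|x-y|)}{\omega|x-y|}\qquad(x\ne y).
\]
With $\bm B=\bm R_{\rm t}^{1/2}\bTh\bm R_{\rm r}\bTh^H\bm R_{\rm t}^{1/2}$, define
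\[
\eta=\tr\bm B,\qquad \zeta=\tr\bm B^2,\qquad r=\eta^2/\zeta\in[1,M].
\]
We call $\eta$ the \emph{gain} and $r$ the \emph{effective rank} of $\bphi$, and write $\eopt=\max_{\bphi}\eta$.

\subsection{UPLINK TRANSMISSION}

Location $k$ transmits with power $P_k$, and the noise variance is $\sigma^2$. The APs apply MR combining with perfect channel estimates. The use-and-then-forget (UatF) rate \cite{Book} is $R_k=\log(1+\hat\gamma_k)$, with natural logarithms. Here $\bm u_k=(u_{n,k})_n$, and $\hat\gamma_k$ is the ratio of $P_k(\E\|\bm u_k\|^2)^2$ to
\[
\sum_{k'\ne k}P_{k'}\E|\bm u_k^H\bm u_{k'}|^2+P_k\mathbb V\big[\|\bm u_k\|^2\big]+\sigma^2\E\|\bm u_k\|^2 .
\]

These moments follow from \cite[Lemma 1]{VC}, and we recall the computation. Put $A_i=\sum_n\widetilde\alpha_n^{\,i}$. Given the $\bm h_n$, the $\bm u_k$ are independent with laws $\mathcal{CN}(\bm0,\overline\alpha_k\bm G)$, where $G_{nn'}=(\widetilde\alpha_n\widetilde\alpha_{n'})^{1/2}\bm z_n^H\bm B\bm z_{n'}$ and the $\bm z_n$ are independent standard complex Gaussian vectors. Hence $\E\tr\bm G=A_1\eta$, $\mathbb V[\tr\bm G]=A_2\zeta$ and $\E\tr\bm G^2=A_2\eta^2+A_1^2\zeta$. Writing
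\[
N_{\rm e}=\frac{A_1^2}{A_2},\quad
w_k=\frac{\overline\alpha_kP_k}{\sum_{k'}\overline\alpha_{k'}P_{k'}},\quad
\snr=\frac{A_1\sum_k\overline\alpha_kP_k}{\sigma^2},
\]
we obtain
\begin{equation}\label{eq:sinr}
\frac{w_k}{\hat\gamma_k}=\frac1{N_{\rm e}}+\frac1r+\frac1{\snr\,\eta}+\frac{w_k}{N_{\rm e}r}.
\end{equation}
Deleting the two terms that contain $r$ gives the expression of \cite{Source}, which is accurate when $N_{\rm e}\ll r$.

We let $L\to\infty$ and assume that, for a fixed $c_0>0$,
\begin{equation}\label{eq:regime}
\begin{gathered}
N_{\rm e}\ge c_0M,\qquad w_{\max}:=\max_kw_k\le\frac1{c_0M},\\
c_0\le\snr\le M^{1/c_0}.
\end{gathered}
\end{equation}
This holds when $N$ and $K$ are proportional to $M$ and the powers, large-scale coefficients and noise variance lie between positive constants. Constants $c>0$ and implied constants may depend on fixed parameters, but never on $L$ or $\bphi$. We write $\asymp$ for equality up to constant factors, and $O(L^{-\infty})$ for a term that is $O(L^{-a})$ for every $a$.

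\subsection{USERS / FLOWS ARRIVAL MODEL}

We use the Markov model of \cite{Source}. The number $X_k$ of flows at location $k$ increases by one at rate $\lambda_k$. When positive, it decreases by one at rate $R_k$.

\begin{definition}
The network is \emph{stable} if the time averages of $\sum_k\E X_k(t)$ remain bounded. The \emph{stability region} $\bm\Lambda^{\max}$ is the set of arrival rate vectors $\bm\lambda$ for which some choice of phases makes the network stable.
\end{definition}

In this definition, the phases may vary with time and with the backlogs, but not with the fast fading. All results also hold if only fixed configurations are allowed.

\begin{definition}
The \emph{stabilized fraction} $\cF(\bphi)$ is the supremum of all $a\ge0$ such that the fixed configuration $\bphi$ stabilizes $a\bm\lambda$ for every $\bm\lambda\in\bm\Lambda^{\max}$.
\end{definition}

\section{RIS PHASE SHIFTS DESIGN}

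In view of \eqref{eq:sinr}, we consider the problem
\[
\text{(P1)}\quad \underset{\bphi}{\text{maximize}}\quad
C(\bphi)=\Big(\frac1{N_{\rm e}}+\frac1r+\frac1{\snr\,\eta}\Big)^{-1}.
\]
Let $C^\star$ be its value, and put $\kappa=1+\frac32w_{\max}C^\star$.

\begin{lemma}\label{lem:box}
For any correlation matrices,
\[
\prod_k\big[0,w_kC^\star/\kappa\big)\subseteq\bm\Lambda^{\max}\subseteq\prod_k\big[0,w_kC^\star\big],
\]
and $\kappa^{-1}C(\bphi)/C^\star\le\cF(\bphi)\le\kappa\,C(\bphi)/C^\star$.
\end{lemma}

\begin{proof}
Since $1/x\le1/\log(1+x)\le1/x+1/2$ and $N_{\rm e}r\ge1$, \eqref{eq:sinr} gives $w_kC(\bphi)/\kappa\le R_k\le w_kC(\bphi)$. With fixed phases, the queues are M/M/1 queues. They are stable if all $\lambda_k<R_k$, and unstable if some $\lambda_k>R_k$. With any phase control, $\E X_k(t)\ge(\lambda_k-w_kC^\star)t$. Both claims follow.
\end{proof}

As $\sum_kw_k=1$, the largest stable total traffic is $C^\star$ up to the factor $\kappa$. We will see that $\kappa\to1$.

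\begin{remark}
As in \cite{Source}, \eqref{eq:sinr} counts interference from all locations. If empty locations are silent, the other rates increase, but their sum is still at most $C(\bphi)$. Indeed, the first two terms of \eqref{eq:sinr} are multiplied by the total weight of the active locations. Our conclusions on total traffic therefore hold in that model too.
\end{remark}

To study (P1), we pass to wavenumbers. Integrals, norms and convolutions of functions on $\mathbb R^2$ are taken with respect to $dm=d\xi/(4\pi^2)$. Let $\bm e_\xi=(e^{\jj\xi\cdot x})_{x\in\Omega}$ and $\bT(f)=\int f(\xi)\bm e_\xi\bm e_\xi^H\,dm$. Then $\bS=\bT(s)$ \cite{Pizzo}, where
\[
s=\frac{2\pi}{\omega^2\sqrt v}\,1_{\{v>0\}},\qquad v(\xi)=1-\frac{|\xi|^2}{\omega^2}.
\]
Indeed, $s\,dm$ is the law of the planar projection of a uniform point on the sphere of radius $\omega$. Let $\nu_t$ be the uniform probability measure on the circle $v=t$. On the disc $v>0$, we have $dm=\frac{\omega^2}{4\pi}\,d\nu_t\,dt$. Waves with small $v$ graze the surface, and we call the circle $v=0$ the \emph{horizon}.

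The spectrum of a configuration is $p(q)=|\bm e_q^H\bphi|^2/M$. It is periodic, is at most $M$, and is a probability density on $\cQ=[-\pi,\pi)^2$. Since $|\bm e_\xi^H\bTh\bm e_{\xi'}|^2=Mp(\xi-\xi')$, even functions $f_1,f_2$ satisfy
\begin{equation}\label{eq:trace}
\tr\big(\bT(f_1)\bTh\bT(f_2)\bTh^H\big)=M\int(f_1*f_2)\,p\,dm .
\end{equation}

Two convolutions govern the design. For $|q|=2\omega u$ with $0<u<1$,
\begin{align}
(s*s)(q)&=\frac{\pi}{\omega^2}\arcosh\frac1u,\label{eq:ss}\\
(\nu_0*s)(q)&=\frac{I(u)}{\omega^2\sqrt u},\quad
I(u)=\int_0^{\arccos u}\!\!\frac{d\theta}{\sqrt{\cos\theta-u}},\label{eq:ns}
\end{align}
and both vanish for $u>1$. To get \eqref{eq:ss}, recall that the sum of two independent uniform points on the sphere has density $1/(8\pi\omega^2|y|)$ on the ball $|y|<2\omega$, and integrate out the third coordinate. To get \eqref{eq:ns}, take $t=0$ in the identity
\begin{equation}\label{eq:v}
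v(\xi-q)=t+4u\big(\sqrt{1-t}\cos\theta-u\big),
\end{equation}
where $v(\xi)=t$ and $\theta$ is the angle between $\xi$ and $q$.

The first convolution is the gain contributed by a phase gradient $q$. The second measures how strongly that gradient couples to grazing waves. Their ratio is
\[
\Gamma(u)=\frac{\pi\sqrt u\,\arcosh(1/u)}{I(u)}.
\]
The function $I$ is continuous and lies between positive constants, so $\Gamma$ vanishes at both ends of $(0,1)$. Let $u_\star$ be its smallest maximizer, and put
\begin{equation}\label{eq:constants}
\beta=\Gamma(u_\star),\quad d_\star=\frac1{2(1+u_\star)},\quad r_0=\frac{4\pi d^2M}{\log M}.
\end{equation}
Clearly $d_\star>1/4$. Numerical values are given in Section~\ref{sec:num}.

Our design uses tiles with linear phase profiles, a building block familiar from \cite{Najafi}. Irregular phase patterns are also a classical way to build diffusers \cite{Schroeder}.

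\begin{definition}
Let $1\le\ell\le L$, and let $\mu$ be a symmetric probability measure on $\mathbb R^2$. Partition $\Omega$ into rectangles $\tau$ with sides in $[\ell,2\ell)$. The \emph{$(\ell,\mu)$-mosaic} is
\[
\phi_x=\exp\big(\jj(q_\tau\cdot x+\vartheta_\tau)\big),\qquad x\in\tau,
\]
where $q_\tau\sim\mu$, $\vartheta_\tau$ is uniform on $[0,2\pi)$, and all these variables are independent.
\end{definition}

The case $\ell=1$ gives independent uniform phases. We write $\mu_\delta$ for the uniform law on the annulus $\big||q|-2\omega u_\star\big|\le\delta$. A mosaic is drawn once, in $O(M)$ operations, and uses no information about the traffic or the path losses.

\section{STABILITY ANALYSIS OF THE NETWORK}

\subsection{THE STABILITY REGION}

\begin{theorem}\label{thm:main}
Assume isotropic scattering, $d\le1/2$ and \eqref{eq:regime}. Then $\kappa\to1$, and the following hold.
\begin{enumerate}
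\item[(i)] $(1-o(1))\,r_0\le C^\star\le(\beta^2+o(1))\,r_0$.
\item[(ii)] If $d<d_\star$, then $C^\star\sim\beta^2r_0$. Moreover, for every $\varepsilon>0$ there are $\ell$ and $\delta$ such that, for all large $L$, the $(\ell,\mu_\delta)$-mosaic has $\cF\ge1-\varepsilon$ with probability at least $1-\varepsilon$.
\item[(iii)] For independent uniform phases, $C(\bphi)/r_0\to1$ in probability. Hence $\cF\to\beta^{-2}$ in probability if $d<d_\star$.
\end{enumerate}
\end{theorem}

We prepare the proof with four lemmas. For $\bm P,\bm Q\succeq\bm0$, define
\begin{align*}
Z(\bm P,\bm Q)&=\|\bm P^{1/2}\bTh\bm Q\bTh^H\bm P^{1/2}\|_F^2\\
&=\|\bm Q^{1/2}\bTh^H\bm P\bTh\bm Q^{1/2}\|_F^2,
\end{align*}
so that $\zeta=Z(\bS,\bS)$. Positive semidefinite matrices have nonnegative inner products. Hence $Z$ is superadditive, and thus monotone, in each argument.

Fix a smooth nonzero function $\chi:\mathbb R\to[0,1]$ supported in $[a_1,a_2]\subset(0,1)$. We isolate the grazing waves by setting
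\[
f=s\,\chi\Big(\frac{\log(1/v)}{\log L}\Big)^2,\qquad \bar f=\frac{f^2}{\|f\|_2^2}.
\]
Then $\bar f\,dm$ is a mixture of the measures $\nu_t$ with $0<t\le L^{-a_1}$, and
\begin{equation}\label{eq:fnorm}
\|f\|_2^2=\frac{\pi\log L}{\omega^2}\,\|\chi\|_4^4=\frac{M}{2r_0}\,\|\chi\|_4^4 .
\end{equation}

\begin{lemma}\label{lem:graze}
For every configuration and every even $b$ with $0\le b\le s$, both $Z(\bT(f),\bT(b))^{1/2}$ and $Z(\bT(b),\bT(f))^{1/2}$ are at least
\[
(1-o(1))\,L\|f\|_2\int(\bar f*b)\,p\,dm-O(L^{-\infty}),
\]
uniformly in $\bphi$ and $b$.
\end{lemma}

\begin{proof}
The function $\sqrt f$ is smooth and supported inside $\cQ$. Its derivatives of order $i$ are $O_i(L^{a_2i+1/4})$. Truncate its Fourier series to the indices $\|z\|_\infty\le h$, where $h=\lceil L^{(1+a_2)/2}\rceil=o(L)$. Let $\tilde f$ be the squared modulus of the truncation, restricted to $\cQ$. Repeated integration by parts gives $\|\tilde f-f\|_\infty=O(L^{-\infty})$.

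Convolution with the retained coefficients defines a matrix $\bm W$ from $\mathbb C^\Omega$ to $\mathbb C^{\Omega'}$, where $\Omega'$ is a square of side $L+2h$. Let $\bT'$ be the analogue of $\bT$ on $\Omega'$. Then
\[
\bm W^H\bm W=\bT(\tilde f),\qquad \bm W^H\bT'(f)\bm W=\bT(f\tilde f),
\]
and Parseval's identity gives $\|\bT'(f)\|_F\le(L+2h)\|f\|_2$. Put $\bm Q=\bTh\bT(b)\bTh^H$. By the Cauchy--Schwarz inequality,
\begin{align*}
\tr\big(\bT(f\tilde f)\bm Q\big)&\le\|\bT'(f)\|_F\,\|\bm W\bm Q\bm W^H\|_F\\
&\le(L+2h)\|f\|_2\,Z(\bT(\tilde f),\bT(b))^{1/2}.
\end{align*}
Since $\tr\bm Q\le M$ and $\|f\|_\infty=O(\sqrt L)$, replacing $\tilde f$ by $f$ changes each side by $O(L^{-\infty})$. By \eqref{eq:trace}, the left side becomes $M\|f\|_2^2\int(\bar f*b)p\,dm$. This proves the first bound.

Exchanging the arguments of $Z$ amounts to conjugating $\bphi$, which replaces $p(q)$ by $p(-q)$. As $\bar f*b$ is even, the second bound follows.
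\end{proof}

From now on, let $v_0=(\log L)^{-2}$ and
\[
b_0=s\,1_{\{v>v_0\}},\qquad b_1=\min\Big(s,\frac{2\pi}{\omega^2\sqrt{v_0}}\Big).
\]

\begin{lemma}\label{lem:gain}
Every configuration satisfies
\[
\eta\le M\int(b_0*b_0)\,p\,dm+O\big(\sqrt{v_0M\zeta}\big)+O(L^{-\infty}).
\]
\end{lemma}

\begin{proof}
Put $\bm P=\bT(s-b_0)$ and $\bm Q=\bTh\bS\bTh^H$. We have $s*s\le b_0*b_0+2(s-b_0)*s$. By \eqref{eq:trace}, it is therefore enough to bound $\tr(\bm P\bm Q)$.

Cover the annulus $0<v\le v_0$ by $O(1/v_0)$ discs of radius $v_0$. On a disc with center $\xi_0$, we have $|(\xi-\xi_0)\cdot x|\le2v_0L$ for $x\in\Omega$. Let $J=\lceil2e^2v_0L\rceil$. The first $J$ terms of the Taylor series of $e^{\jj(\xi-\xi_0)\cdot x}$ approximate it within $(2v_0L)^J/J!\le e^{-J}$. Thus every $\bm e_\xi$ from the annulus is within $Le^{-J}$ of the span of the vectors
\[
\big(e^{\jj\xi_0\cdot x}x_1^{i_1}x_2^{i_2}\big)_{x\in\Omega},\qquad 0\le i_1,i_2<J,
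\]
where $\xi_0$ ranges over the centers. This span has dimension $O(J^2/v_0)=O(v_0M)$, and the trace of $\bm P$ on its orthogonal complement is at most $Me^{-2J}$.

By Ky Fan's maximum principle, separating the largest eigenvalues gives $\bm P=\bm P_1+\bm P_2$, where both terms are positive semidefinite, $\bm P_1$ has rank $O(v_0M)$, and $\tr\bm P_2=O(L^{-\infty})$. Finally,
\[
\big(\tr(\bm P_1\bm Q)\big)^2\le\operatorname{rank}(\bm P_1)\,Z(\bm P_1,\bS)=O(v_0M\zeta),
\]
and $\tr(\bm P_2\bm Q)\le M\tr\bm P_2$.
\end{proof}

\begin{lemma}\label{lem:point}
Uniformly on $\mathbb R^2$, $\;b_0*b_0\le(\beta+o(1))\,\bar f*b_1$.
\end{lemma}

\begin{proof}
It suffices to prove this with $\nu_t$ in place of $\bar f$, uniformly in $0<t\le L^{-a_1}$. Note that $t=o(v_0)$. If the claim fails, there are $\varepsilon>0$ and a sequence of triples $(L,t,q)$ with $L\to\infty$ and
\begin{equation}\label{eq:contra}
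(b_0*b_0)(q)>(\beta+\varepsilon)(\nu_t*b_1)(q).
\end{equation}
The left side is positive, so $u=|q|/(2\omega)\le1-v_0/2$. We may assume that $u$ converges, and we distinguish three cases.

Suppose first that $u\to u'\in(0,1)$. By \eqref{eq:v} and Fatou's lemma, the lower limit of $(\nu_t*b_1)(q)$ is at least the value of \eqref{eq:ns} at $u'$. Since $b_0*b_0\le s*s$ and $\Gamma(u')\le\beta$, this contradicts \eqref{eq:contra}.

Suppose next that $u\to1$, and put $y=1-u\ge v_0/2$. For large $L$ and $|\theta|\le\sqrt y$, \eqref{eq:v} gives $0<v(\xi-q)\le5y$. So $b_1(\xi-q)\ge c/\sqrt y$ on this arc, and $(\nu_t*b_1)(q)$ is bounded away from zero. But $(s*s)(q)\to0$ by \eqref{eq:ss}, a contradiction.

Suppose finally that $u\to0$. Whenever $u\le1/2$ and $0<t\le1/4$, \eqref{eq:v} gives
\begin{equation}\label{eq:small}
0<v(\xi-q)\le t+4u\qquad\text{for }|\theta|\le\pi/4 .
\end{equation}
With $y=\max(u,v_0)\to0$, this yields $(\nu_t*b_1)(q)\ge c/\sqrt y$. On the other hand,
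\[
(b_0*b_0)(q)\le\min\big((s*s)(q),\|b_0\|_2^2\big)=O(\log(1/y)),
\]
which again contradicts \eqref{eq:contra}.
\end{proof}

We also need the gain of a flat tile. Let $\bS_\tau$ be the principal submatrix of $\bS$ on a rectangle $\tau$ with sides in $[\ell,2\ell)$. Let $p_\tau(q)=|\sum_{x\in\tau}e^{\jj q\cdot x}|^2/|\tau|$ be its Fej\'er kernel. By \eqref{eq:ss}, the periodization of $s*s$ equals $\frac\pi{\omega^2}\log(1/|q|)+O(1)$ on $\cQ$. The density $p_\tau$ is at most $4\ell^2$, and gives mass $O(1/a)$ to $\{q\in\cQ:|q|>a/\ell\}$. So $\int_\cQ|\log(\ell|q|)|\,p_\tau\,dm=O(1)$, and \eqref{eq:trace} gives
\begin{equation}\label{eq:tile}
\|\bS_\tau\|_F^2=\frac{\pi|\tau|}{\omega^2}\big(\log\ell+O(1)\big),
\end{equation}
uniformly in $\ell$. In particular, $2\|\bS\|_F^2\sim M^2/r_0$.

\begin{lemma}\label{lem:mosaic}
For an $(\ell,\mu)$-mosaic, let $\bm D=\E[\bTh\bS\bTh^H]$ and $\bm Y_\tau=\bS^{1/2}\diag(\bphi1_\tau)\bS^{1/2}$. Then $\E\eta=\tr(\bS\bm D)$, $\mathbb V[\eta]=O(M\ell^2\log^2L)$, and
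\[
\E\zeta\le2\|\bm D\bS\|_F^2+\sum_\tau\E\|\bm Y_\tau\bm Y_\tau^H\|_F^2 .
\]
\end{lemma}

\begin{proof}
The mean is immediate. Write $\eta=\sum_{\tau,\tau'}\eta_{\tau\tau'}$, where $\eta_{\tau\tau'}=\sum_{x\in\tau,y\in\tau'}\bar\phi_x\phi_yS_{xy}^2$. These terms are uncorrelated, because the tiles are independent and their offsets are uniform. Since $\sum_yS_{xy}^2=O(\log L)$, the variance is $O(\sum_\tau|\tau|^2\log^2L)$, as claimed.

Next, expand $\zeta=\tr(\bm Y\bm Y^H\bm Y\bm Y^H)$, where $\bm Y=\sum_\tau\bm Y_\tau$. A term has nonzero mean only if each unconjugated tile is paired with an equal conjugated tile. The terms with a single tile give the last sum in the statement. The two pairings of distinct tiles contribute at most $\|\E\bm Y\bm Y^H\|_F^2$ and $\|\E\bm Y^H\bm Y\|_F^2$. As $\mu$ is symmetric, both equal $\tr(\bm D\bS\bm D\bS)\le\|\bm D\bS\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
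\emph{Converse.} On the support of $f$, we have $b_1/s=\sqrt{v/v_0}=o(1)$. Thus $(1-o(1))f+b_1\le s$, and superadditivity gives
\[
\zeta\ge(1-o(1))\big[Z(\bT(f),\bT(b_1))+Z(\bT(b_1),\bT(f))\big].
\]
By Lemma~\ref{lem:graze} and \eqref{eq:fnorm},
\begin{equation}\label{eq:two}
\begin{split}
\sqrt{r_0\zeta}\ge{}&(1-o(1))\,\|\chi\|_4^2\,M\int(\bar f*b_1)\,p\,dm\\
&-O(L^{-\infty}).
\end{split}
\end{equation}
Since $v_0M=o(r_0)$, Lemmas~\ref{lem:gain} and~\ref{lem:point} now yield
\[
\eta\le\big(\beta\|\chi\|_4^{-2}+o(1)\big)\sqrt{r_0\zeta}+O(L^{-\infty}).
\]
We can take $\|\chi\|_4$ arbitrarily close to $1$. Therefore
\begin{equation}\label{eq:converse}
r\le(\beta^2+o(1))\,r_0\qquad\text{whenever }\eta\ge M^{-1/c_0}.
\end{equation}
Every other configuration has $C(\bphi)\le\snr\,\eta\le1$. This proves the upper bound in (i). With \eqref{eq:regime}, it also shows that $\kappa\to1$ and that
\begin{equation}\label{eq:Cr}
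C(\bphi)\sim r\qquad\text{whenever }\eta\ge cM .
\end{equation}

We will use the following observation twice. Suppose that $U\ge0$, that $U\ge1-o(1)$ with probability $1-o(1)$, and that $\E U\le1+a+o(1)$. Then $\E(U-1)_+\le a+o(1)$, so
\begin{equation}\label{eq:markov}
\Prob(U>1+\varepsilon)\le a/\varepsilon+o(1).
\end{equation}

\emph{Independent phases.} Here $\ell=1$ and $\bm D=\bm I$. Lemma~\ref{lem:mosaic} shows that $\eta/M\to1$ in probability, and that $U=r_0\zeta/M^2$ has mean at most $1+o(1)$. The integral in \eqref{eq:two} equals $\bphi^H\bT(\bar f*b_1)\bphi/M$. Its mean is $\int b_1\,dm\to1$, and its variance is at most
\[
\|\bT(\bar f*b_1)\|_F^2/M^2=O(\|b_1\|_\infty^2/M)\to0 .
\]
By \eqref{eq:two} with $\|\chi\|_4\to1$, we get $U\ge1-o(1)$ with probability $1-o(1)$. Then \eqref{eq:markov} gives $U\to1$ in probability. With \eqref{eq:Cr}, this proves the first claim of (iii) and the lower bound in (i).

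\emph{The optimal mosaic.} Let $d<d_\star$, and take $\delta$ small enough that $2\omega(1+u_\star)+\delta<2\pi$. The function $\psi=s*\mu_\delta$ is continuous and radial. The matrix $\bm D$ is block diagonal, and its block $\bm D_\tau$ is the restriction of $\bT(\psi)$ to $\tau$. By the choice of $\delta$, periodization changes neither $\psi$ on the horizon nor $s*\psi$ at the origin. These two values are
\[
\psi_0=\int(\nu_0*s)\,d\mu_\delta,\qquad \eta_0=\int(s*s)\,d\mu_\delta ,
\]
and $\eta_0/\psi_0\to\beta$ as $\delta\to0$.

Fej\'er kernels are approximate identities. Hence there are numbers $\rho_\ell\to0$ with the following two properties. First, $\E\eta=\sum_\tau|\tau|\int(s*\psi)p_\tau\,dm$ is within $\rho_\ell M$ of $\eta_0M$. Second, for $\xi$ on the horizon, Parseval's identity and the uniform continuity of the periodization $\tilde\psi$ give
\begin{align*}
\big\|(\bm D_\tau-\psi_0\bm I)\bm e_\xi|_\tau\big\|^2
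&\le|\tau|\int_\cQ|\tilde\psi(\xi+q)-\psi_0|^2p_\tau\,dm\\
&\le|\tau|\rho_\ell^2 .
\end{align*}

Fix $\ell$, a column $y$ of $\bS$, and a point $x_0$ in each tile. Put $\Delta=|x_0-y|$. If $\Delta\ge6\ell$, let $\xi=\omega(x_0-y)/\Delta$. For $x$ in that tile,
\[
S_{xy}=\frac{\sin(\omega\Delta+\xi\cdot(x-x_0))}{\omega\Delta}+O_\ell(\Delta^{-2}).
\]
The main term is a combination of the two horizon waves $\bm e_{\pm\xi}$, with coefficients of modulus $1/(2\omega\Delta)$. So $\bm D_\tau-\psi_0\bm I$ maps this part of the column to a vector of norm at most $\rho_\ell\sqrt{|\tau|}/(\omega\Delta)+O_\ell(\Delta^{-2})$. Over these tiles, $\sum|\tau|\Delta^{-2}=O(\log L)$, with a constant independent of $\ell$. The remaining tiles contribute $O_\ell(1)$ per column. Hence
\[
\|(\bm D-\psi_0\bm I)\bS\|_F^2=O(\rho_\ell^2M\log L)+O_\ell(M).
\]
The last sum in Lemma~\ref{lem:mosaic} is also $O_\ell(M)$, because $\|\bm Y_\tau\|_F^2\le|\tau|^2$. By \eqref{eq:tile},
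\[
\E\zeta\le\big(\psi_0+O(\rho_\ell)+o(1)\big)^2M^2/r_0 .
\]

Put $U=\beta^2r_0\zeta/(\E\eta)^2$. Choosing $\delta$ small and then $\ell$ large gives $\E U\le1+\varepsilon^2+o(1)$. Moreover, $\eta/\E\eta\to1$ in probability by Lemma~\ref{lem:mosaic}. So \eqref{eq:converse} gives $U\ge1-o(1)$ with probability $1-o(1)$. By \eqref{eq:markov} and \eqref{eq:Cr},
\[
C(\bphi)\ge(1-\varepsilon-o(1))\,\beta^2r_0
\]
with probability at least $1-\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, Lemma~\ref{lem:box} gives (ii) and the rest of (iii).
\end{proof}

The proof can be summarized as follows. The spectrum $s$ is integrable, but $s^2$ diverges logarithmically at the horizon. For a good configuration, ordinary waves therefore supply the gain, while grazing waves on the incoming and outgoing sides supply the interference. The ratio $\Gamma$ compares these two effects for each phase gradient. The mosaic uses only the best gradient magnitude, and its random orientations spread the interference evenly around the horizon.

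\subsection{THE COST OF A HIGH GAIN}

We next find how much of the region a configuration with a large gain can stabilize.

\begin{theorem}\label{thm:tradeoff}
Assume isotropic scattering, $d\le1/2$ and \eqref{eq:regime}. For every fixed $\gamma\in(0,1)$,
\[
\max\big\{\cF(\bphi):\eta\ge\gamma\eopt\big\}\asymp M^{-\gamma/2}\log^2M .
\]
For $L\ge3$, the gain is maximized only by equal phases. They satisfy $C(\bphi)\asymp\sqrt M\log^2M$ and $\cF(\bphi)\asymp M^{-1/2}\log^3M$.
\end{theorem}

\begin{proof}
We have $\eta=\sum_{x,y}\bar\phi_x\phi_yS_{xy}^2$, and the graph of the nonzero entries of $\bS$ is connected. For $d<1/2$, it contains all nearest-neighbor pairs. For $d=1/2$, it contains all pairs at distance $\sqrt2$ or $\sqrt5$. So equal phases are the only maximizers. The same argument shows that the semidefinite relaxation of \cite{Source} returns them. By \eqref{eq:tile},
\[
\eopt=\frac{\pi M}{\omega^2}\big(\log L+O(1)\big).
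\]
Lemma~\ref{lem:box}, Theorem~\ref{thm:main} and \eqref{eq:Cr} then give
\begin{equation}\label{eq:Fzeta}
\cF(\bphi)\asymp\frac{M\log^3L}{\zeta}\qquad\text{whenever }\eta\ge\gamma\eopt .
\end{equation}
It remains to show that the least possible $\zeta$ has order $ML^\gamma\log L$, and that equal phases have $\zeta\asymp ML$.

\emph{Lower bound on $\zeta$.} Let $q$ be a random point of $\cQ$ with density $p$. Fix $\gamma'\in(\gamma,1)$, and put
\[
V=\min\big(\log(1/|q|),\log L\big),\quad V'=\min(V,\gamma'\log L).
\]
Since $p\le M$, we have $\E V=\E\log(1/|q|)-O(1)$. Thus \eqref{eq:trace}, \eqref{eq:ss} and $\eta\ge\gamma\eopt$ imply $\E V\ge\gamma\log L-O(1)$.

If $\Prob(V>V')\ge1/\log L$, then $\E e^{V'/2}\ge L^{\gamma'/2}/\log L$. Otherwise $\E V'\ge\E V-1$, and Jensen's inequality applies. In both cases, $\E e^{V'/2}\ge cL^{\gamma/2}$.

Choose $\chi$ with $a_1=\gamma'$. By \eqref{eq:small}, $(\bar f*s)(q)\ge ce^{V'/2}$ for $|q|\le\omega$, while $e^{V'/2}=O(1)$ for $|q|>\omega$. Hence $\int(\bar f*s)p\,dm\ge cL^{\gamma/2}$ for large $L$. Lemma~\ref{lem:graze} with $b=s$ gives
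\[
\zeta\ge Z(\bT(f),\bS)\ge cML^\gamma\log L .
\]

\emph{A norm estimate.} Let $\tau$ have sides in $[\ell,2\ell)$, with $\ell\ge2$. For $\bm a$ supported on $\tau$ and $t\le1/2$, we have the classical trace bound
\[
\int|\bm e_\xi^H\bm a|^2\,d\nu_t(\xi)=O(\ell)\|\bm a\|^2 .
\]
To see it, split the circle into four arcs, each a graph of slope at most one over a coordinate axis. Apply the Cauchy--Schwarz inequality in the other coordinate, and Parseval's identity along that axis.

Now write $s=s_1+s_2$, where $s_1=s\,1_{\{v\le1/\ell\}}$. The measure $s_1\,dm$ is a mixture of the $\nu_t$ with total mass $\ell^{-1/2}$, and $s_2=O(\sqrt\ell)$. So the restrictions of $\bT(s_1)$ and $\bT(s_2)$ to $\tau$ have operator norm $O(\sqrt\ell)$, and so does $\bS_\tau$.

\emph{A matching configuration.} Take a mosaic of flat tiles, that is, $q_\tau=0$, with $\ell=\lceil aL^\gamma\rceil$. For a large enough constant $a$, \eqref{eq:tile} gives
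\[
\E\eta=\sum_\tau\|\bS_\tau\|_F^2\ge\gamma\eopt+M .
\]
By Lemma~\ref{lem:mosaic}, $\mathbb V[\eta]=o(M^2)$. So $\eta\ge\gamma\eopt$ with probability $1-o(1)$. The blocks of $\bm D$ are the $\bS_\tau$, and $\|\bm Y_\tau\bm Y_\tau^H\|_F^2=\tr\bS_\tau^4$. The same lemma and the norm estimate give
\[
\E\zeta=O(\ell\|\bS\|_F^2)=O(ML^\gamma\log L).
\]
By Markov's inequality, some realization has both $\eta\ge\gamma\eopt$ and $\zeta=O(ML^\gamma\log L)$.

\emph{Equal phases.} Here $\zeta=\tr\bS^4$. We use Jensen's inequality in the manner of Berezin \cite{Berezin}. Take $\tau=\Omega$ and $\ell=L$ in the decomposition of $s$. Then
\[
\tr\bT(s_1)^4\le\|\bT(s_1)\|^3\tr\bT(s_1)=O(ML).
\]
For an orthonormal eigenbasis $(\bm a_i)$ of $\bT(s_2)$, each eigenvalue is the mean of $s_2$ under the density $|\bm e_\xi^H\bm a_i|^2$ on $\cQ$. These densities sum to $M$, so $\tr\bT(s_2)^4\le M\int s_2^4\,dm=O(ML)$. The triangle inequality for the Schatten $4$-norm gives $\zeta=O(ML)$.

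Conversely,
\[
\tr\bS^4=\int_\cQ\bm e_\xi^H\bS^4\bm e_\xi\,dm\ge M\int_\cQ(s*p_\Omega)^4\,dm .
\]
We have $p_\Omega(q)\ge cM$ for $|q|\le1/L$. So $s*p_\Omega\ge c\sqrt L$ on the annulus $2/L\le\omega-|\xi|\le3/L$, whose measure has order $1/L$. Thus $\zeta\ge cML$, and \eqref{eq:Fzeta} completes the proof.
\end{proof}

A polynomial loss persists when the two correlation matrices differ, and when the UatF bound is replaced by the ergodic MR rate.

\begin{corollary}
Assume $d\le1/2$ and \eqref{eq:regime}, fix $\gamma\in(0,1)$, and let $\bphi$ satisfy $\eta\ge\gamma\eopt$.
\begin{enumerate}
\item[(i)] Suppose only that $a\bS\preceq\bm R_{\rm t},\bm R_{\rm r}\preceq a^{-1}\bS$ for a fixed $a\in(0,1]$, as holds for angular power densities between two positive constants. Then $C^\star\asymp M/\log M$ and $\cF(\bphi)=O(M^{-a^4\gamma/2}\log^2M)$.
\item[(ii)] Under isotropic scattering, replace $R_k$ by $\E\log(1+\mathrm{SINR}_k)$, where $\mathrm{SINR}_k$ is the instantaneous signal to interference and noise ratio of MR combining. Then $\cF(\bphi)=O(M^{-\gamma/2}\log^5M)$.
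\end{enumerate}
\end{corollary}

\begin{proof}
(i) By monotonicity, $\eta$ and $\zeta$ are within factors $a^{\pm2}$ and $a^{\pm4}$ of their isotropic values. So $C$ changes by a bounded factor, and $\bphi$ retains a fraction $a^4\gamma$ of the maximum isotropic gain. Apply Lemma~\ref{lem:box} and the two theorems.

(ii) With Gaussian symbols, the ergodic rate is the mutual information given the channels, so it is at least the UatF rate. The stability region therefore still contains the inner box of Lemma~\ref{lem:box}. The proof of Theorem~\ref{thm:tradeoff} gives $r=O(M^{1-\gamma/2}\log M)$. It thus suffices to show that $\E\,\mathrm{SINR}_k=O(w_kr\log^3M)$.

Let $g_i$ be the nonzero eigenvalues of $\bm G$, of which there are at most $M$. Dropping the noise and conditioning on $\bm G$ and $\bm u_k$ gives $\mathrm{SINR}_k\le w_k\Xi/W$, where
\[
\Xi=\frac{(\sum_ig_iE_i)^2}{\sum_ig_i^2E_i},\qquad W=\sum_{k'\ne k}w_{k'}E'_{k'} .
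\]
The $E_i$ and $E'_{k'}$ are unit exponential variables, independent of each other and of $\bm G$. Bernoulli's inequality gives $1+w_{k'}t\ge(1+w_{\max}t)^{w_{k'}/w_{\max}}$, so
\[
\E W^{-1}=\int_0^\infty\prod_{k'\ne k}(1+w_{k'}t)^{-1}dt\le\frac1{1-2w_{\max}} .
\]

Put $r_G=(\tr\bm G)^2/\tr\bm G^2$ and $U=\sum_ig_i^2E_i/\sum_ig_i^2$. We have $\Prob(U\le t)\le e\,\E e^{-U/t}\le et$, so $\E\min(M,1/U)=O(\log M)$. Also $\Xi\le\sum_iE_i$. When all $E_i\le3\log M$, it follows that
\[
\Xi\le9r_G\min(M,1/U)\log^2M .
\]
The complementary event has probability at most $M^{-2}$. By the Cauchy--Schwarz inequality, it contributes $O(1)$ to $\E\,\Xi$. Hence $\E\,\Xi=O(\E r_G\log^3M)$.

Finally, $\bm G=\sum_ib_i\bm y_i\bm y_i^H$, where the $b_i$ are the eigenvalues of $\bm B$ and $\bm y_i\sim\mathcal{CN}(\bm0,\diag(\widetilde\alpha_n))$. Each $\|\bm y_i\|^2$ has mean $A_1$ and sixth central moment $O(A_2^3)$. So all of them lie in $[A_1/2,3A_1/2]$, except with probability $O(M/N_{\rm e}^3)$. When they do, $\tr\bm G^2\ge\sum_ib_i^2\|\bm y_i\|^4$ gives $r_G\le9r$. Since $r_G\le M$ always, $\E r_G=O(r)$.
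\end{proof}

\begin{remark}
The loss requires an unbounded spectrum. If $\|\bm R_{\rm t}\|$ and $\|\bm R_{\rm r}\|$ stay bounded, then $\zeta=O(\eta)$. With unit diagonals, $\eopt\ge M$, so gain maximization keeps a constant fraction of the region under \eqref{eq:regime}. This covers the exponential model with a fixed coefficient of modulus below one, and element patterns that suppress grazing waves enough to bound the spectrum.
\end{remark}

\section{NUMERICAL RESULTS}\label{sec:num}

We evaluate the constants in \eqref{eq:constants}. The substitution $\sin(\theta/2)=\sqrt{(1-u)/2}\,\sin\varphi$ turns $I(u)$ into a complete elliptic integral. In terms of the arithmetic--geometric mean,
\[
\Gamma(u)=\sqrt u\,\arcosh(1/u)\,\mathrm{AGM}\big(\sqrt2,\sqrt{1+u}\big).
\]
Some values are as follows.
\begin{center}
\footnotesize
\begin{tabular}{c|cccccc}
$u$&0.1&0.2&0.3&0.4&0.5&0.7\\\hline
$\Gamma(u)$&1.159&1.281&1.307&1.284&1.227&1.018
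\end{tabular}
\end{center}
Numerical maximization gives $u_\star\approx0.296$, $\beta\approx1.307$ and $d_\star\approx0.386$. The proofs use only the exact definitions of these constants. The range $d<d_\star$ includes the spacings $1/8\le d\le1/4$ envisaged in \cite{BS}. In this range, an optimal tile deflects a normally incident wave by $\arcsin(2u_\star)\approx36^\circ$, whatever the spacing. In the limit, such mosaics carry about $71\%$ more traffic than independent random phases.

We have run no network simulations. The main terms exceed the neglected ones only by logarithmic factors, so convergence may be slow. In particular, our theorems do not rank the designs at the size $M=1600$, $N=128$ simulated in \cite{Source}.

\section{CONCLUSION}

We studied the stability of RIS-assisted cell-free MIMO with MR combining and UatF rates, without a Gaussian approximation of the cascaded channel. For a large square surface under isotropic scattering, with $d\le1/2$ and in the regime \eqref{eq:regime}, the largest stable traffic has order $M/\log M$. Retaining any fixed fraction of the maximum gain loses a polynomial factor of it. For $d<d_\star$, we found the sharp constant and a random mosaic that approaches it. For $d_\star\le d\le1/2$, our bounds differ by the factor $\beta^2\approx1.71$, and the sharp constant remains open. Receivers that suppress interference are not covered by this analysis.

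\end{document}
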